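\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cells}{\mathcal{C}}
\newcommand{\sizes}{\mathcal{B}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\High}{\mathit{High}}
\newcommand{\Bmin}{B_{\min}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\snake}{\textsc{Snake}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title[Replication versus IOs for Selection in Sorted Matrices]{Replication versus IOs for Selection in\\ Explicitly Stored Sorted Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an $n\times n$ matrix with sorted rows and columns. When $A$ is given as $X+Y$, de Berg and Thite select its $k$th smallest entry cache-obliviously with $O(n/B)$ IOs. We determine what remains of this bound for an arbitrary sorted matrix, stored in $rn^2$ words ($r\ge2$) by a layout that may copy entries but does not depend on their values. Block sizes are powers of two, at most $n/\lg n$.

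For one block size, the optimal number of IOs is $\Theta(n/B+n/\sqrt{B\lg r})$. For $q$ well-separated block sizes, the best factor by which one algorithm can beat $n/\sqrt B$ at all of them is $\Theta((\lg^{(q)}r)^{1/2})$, where $\lg^{(q)}$ is the $q$-fold logarithm. Thus each further memory level costs another exponential in redundancy. A cache-oblivious algorithm can achieve $O(n/\sqrt B)$, and it cannot beat this by more than a constant factor throughout a range of block sizes of ratio $\lg^2r$. The lower bounds hold for randomized algorithms, even if $A$ differs from a known $X+Y$ matrix in at most one entry.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A matrix is \emph{sorted} if all its rows and columns are non-decreasing. Given a sorted $n\times n$ matrix $A$ of real numbers and an integer $1\le k\le n^2$, the \emph{selection problem} asks for the value of the $k$th smallest entry of $A$. The algorithm of Frederickson and Johnson~\cite{fj}, or \emph{FJ-algorithm}, solves it in $O(n)$ time.

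An important special case is $A=X+Y$, where $A[j][i]=X[i]+Y[j]$ for sorted arrays $X$ and $Y$. For this case de Berg and Thite~\cite{dbt} gave a variant of the FJ-algorithm whose memory traffic is, up to a constant factor, that of scanning $X$ and $Y$. They first rearrange the input by a fixed permutation, so that the values needed in one iteration lie together. The FJ-algorithm itself, however, works on every sorted matrix. We ask how close to the scanning bound one can get for a general sorted matrix, if it may be stored in whatever order suits the algorithm, and even stored many times.
\medskip

We count IOs as in the external-memory model~\cite{av}: data moves between a disk and an initially empty cache in aligned blocks of $B$ words, and each transfer is one IO. A word holds an entry or an address. A memory hierarchy has a set $\sizes$ of block sizes, one for each pair of consecutive levels, and the same sequence of word accesses is charged for every $B\in\sizes$. An algorithm that does not depend on the block and cache sizes is \emph{cache-oblivious}~\cite{flpr}. The algorithm of de Berg and Thite is cache-oblivious and performs $O(n/B)$ IOs. Throughout, $n\ge16$ is a power of two, and every block size is a power of two that is at most $n/\lg n$.

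A \emph{layout} with \emph{redundancy} $r$ is an array of $S=rn^2$ words on disk, starting at address~$0$, where $r\ge2$ is an integer. Each word is either blank or a \emph{copy} of one position of the matrix, in which case it holds the entry at that position. Like the permutation in~\cite{dbt}, the layout is fixed before the values are known. (Otherwise one could store the entries in sorted order.) It is known to the algorithm, and building it is free.

Storing the matrix in square tiles leads to $O(n/\sqrt B)$ IOs, and we take this as the baseline. An algorithm has \emph{gain} $\sigma$ on $\sizes$ if, for every input and every $B\in\sizes$, its expected number of IOs is at most
\[
   \frac{n}{\sigma\sqrt B}.
\]

Our main result determines the best possible gain, over all layouts with redundancy $r$ and all algorithms, for two kinds of sets $\sizes$. If $\sizes$ is a \emph{range}, consisting of all powers of two from $\Bmin$ to $\Bmax$, then the best gain is $\Theta(\gamma)$ with
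\begin{equation}\label{eq:range}
  \gamma=\max\Bigl\{1,\ \min\Bigl\{\sqrt{\Bmin},\ \sqrt{\lg r}\,(\Bmin/\Bmax)^{1/4}\Bigr\}\Bigr\}.
\end{equation}
If $\sizes=\{B_1,\dots,B_q\}$ is \emph{well separated}, meaning that $B_\ell\ge B_{\ell-1}\lg^2S$ for $1\le\ell\le q$ with $B_0=1$, then the best gain is $\Theta(\gamma)$ with
\begin{equation}\label{eq:separated}
  \gamma=\sqrt{\lg^{(q)}r}.
\end{equation}
Here $\lg^{(1)}r=\lg r$ and $\lg^{(q+1)}r=\max\{1,\lg\lg^{(q)}r\}$. The hidden constants are absolute; in particular they do not depend on $q$. The upper bounds are attained by deterministic $O(n)$-time algorithms.\footnote{For the upper bounds we assume, as usual, optimal block replacement and caches that hold a sufficiently large constant number of blocks.} The lower bounds allow unlimited caches and error probability~$1/3$. They hold even if the algorithm is given sorted arrays $X$ and $Y$ for free, with the promise that $A$ differs from $X+Y$ in at most one entry, by an arbitrarily small amount.

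For a single block size, \eqref{eq:range} says that $\Theta(n/B+n/\sqrt{B\lg r})$ IOs are necessary and sufficient. To recover the bound of de Berg and Thite one therefore needs $2^{\Theta(B)}$ copies of the matrix. On a range with $\Bmax/\Bmin\ge\lg^2r$ the gain is only constant, which limits every cache-oblivious algorithm. Equation~\eqref{eq:separated} describes the transition. With $r=n$, for example, the best gain is of order $\sqrt{\lg n}$ for one block size, $\sqrt{\lg\lg n}$ for two well-separated ones, $\sqrt{\lg\lg\lg n}$ for three, and so on.
\medskip

Our notion of redundancy is that of indexability theory~\cite{hkmps}. Nodine, Goodrich and Vitter~\cite{ngv} studied replicated layouts for walks in grids. Their walks are revealed on-line, and in the plane one IO serves $\Theta(\sqrt B)$ steps. Selection can do better because its walks are known in advance. Cache-obliviousness is known to have a price for permuting and, without a tall cache, for sorting~\cite{bf}. For searching, the cost grows with the number of memory levels, but only by a factor tending to $\lg e$~\cite{bender}. Closest to our lower bounds are those of Afshani, Hamilton and Zeh~\cite{ahz} and Afshani and Zeh~\cite{az}, who showed that serving many block sizes forces replication in range reporting. For their problems logarithmic redundancy removes the gap between cache-oblivious and cache-aware queries, whereas here no polynomial redundancy does. We know of no earlier problem where, for every fixed $q$, passing from $q$ to $q+1$ block sizes changes the cost by more than a constant factor.

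%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The FJ-Algorithm as a Sequence of Walks}

We need a form of the FJ-algorithm in which the accesses to $A$ are separated from the rest of the work. The version below follows Mirzaian and Arjomandi~\cite{ma}, and the idea of completing the accesses to a traversal without jumps is from~\cite{dbt}. This section contains nothing essentially new; we include proofs for completeness.

Break ties between entries by their row and then their column in $A$. For $0\le p\le\lg n$, let $A_p$ be the $2^p\times2^p$ matrix with $A_p[j][i]=A[jn/2^p][in/2^p]$. Let $D_p(z)$ be the set of positions of the $z$ smallest entries of $A_p$, or of all entries if $z\ge4^p$. Such a set meets every row in a prefix, and we store it as the array of the prefix lengths. For $D=D_p(z)$ define two sets of positions of $A_{p+1}$:
\[
 D^-=\{(j,i):(\lceil j/2\rceil,\lceil i/2\rceil)\in D\},\qquad
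 D^+=\{(j,i):(\lfloor j/2\rfloor,\lfloor i/2\rfloor)\in D\}.
\]
Let $k_p=\lceil k4^p/n^2\rceil$. The algorithm, shown in Figure~\ref{fig:select}, computes in iteration $p$ the sets
\[
  \Low_p=D_p(k_p-1)\qquad\text{and}\qquad \High_p=D_p(k_p+2^{p+1}).
\]
To do so it inspects only the \emph{active} positions $\cells_p=\High_{p-1}^+\setminus\Low_{p-1}^-$.

\begin{figure}[t]
\hrule\medskip
\begin{flushleft}\textsc{Select}$(A,k)$:\end{flushleft}
\begin{enumerate}
\item Let $\Low_0:=\emptyset$ and $\High_0:=\{(0,0)\}$.
\item \textbf{for} $p:=1$ \textbf{to} $\lg n$ \textbf{do}
  \begin{enumerate}
  \item Compute $\cells_p$ and $z:=|\Low_{p-1}^-|$. Fetch the entries of $A_p$ at the positions in $\cells_p$.
  \item Obtain $\Low_p$ by adding to $\Low_{p-1}^-$ the positions of the $k_p-1-z$ smallest fetched entries.
  \item Obtain $\High_p$ by adding to $\Low_{p-1}^-$ the positions of the $\min\{4^p,k_p+2^{p+1}\}-z$ smallest fetched entries.
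  \end{enumerate}
\item Return the entry of rank $k-z$ among those fetched in the last iteration.
\end{enumerate}
\medskip\hrule
\caption{Selection in a sorted matrix, after~\cite{fj,ma}.}
\label{fig:select}
\end{figure}

\begin{lemma}\label{le:sandwich}
For $0\le p<\lg n$ we have $\Low_p^-\subseteq\Low_{p+1}\subseteq\High_{p+1}\subseteq\High_p^+$ and $|\cells_{p+1}|=O(2^p)$.
\end{lemma}

\begin{proof}
Let $s=2^p$, and let $D=D_p(z)$ be non-empty. Clearly $|D^+|=4|D|$. Each position of $D$ contributes four positions to $D^-$, except that $(0,0)$ contributes one and the others in row or column $0$ contribute two. Hence $|D^-|\ge4|D|-4s$. Let $E$ be the set of positions of $A_{p+1}$ whose entries do not exceed the largest entry in $D$. Since the matrix is sorted, $D^-\subseteq E\subseteq D^+$.

For $D=\Low_p$ we get $|E|\le4(k_p-1)\le k_{p+1}-1$, so $\Low_p^-\subseteq E\subseteq\Low_{p+1}$. For $D=\High_p$, if this is not the whole matrix, we get $|E|\ge4(k_p+2s)-4s\ge k_{p+1}+2^{p+2}$, so $\High_{p+1}\subseteq E\subseteq\High_p^+$. The inclusions are trivial when $\Low_p$ is empty or $\High_p$ is the whole matrix, respectively. Finally, $|\cells_{p+1}|\le4(2s+1)+4s$.
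\end{proof}

A \emph{walk} of length $L$ is a sequence of $L$ positions in which consecutive positions are horizontal or vertical neighbors. To \emph{fetch} a walk, given as an array, is to copy its entries in order into another array.

\begin{theorem}[after \cite{fj,ma,dbt}]\label{th:walks}
\textsc{Select} finds the $k$th smallest entry of $A$, and it can be implemented to fetch one walk of length $O(2^p)$ in each $A_p$, for $1\le p\le\lg n$. The remaining work is cache-oblivious and takes $O(n)$ time and $O(n/B)$ IOs.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{le:sandwich} and $k_{\lg n}=k$. The active positions in row $j$ of $A_p$ form a possibly empty interval starting at column $\alpha_j$, the length of row $j$ of $\Low_{p-1}^-$. We have $2^p>\alpha_0\ge\alpha_1\ge\cdots$. Start at $(0,\alpha_0)$. In row $j$, go right through the active positions and back to column $\alpha_j$; then step down and go left to column $\alpha_{j+1}$. This walk has length $O(|\cells_p|+2^p)=O(2^p)$.

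The rest of iteration $p$ consists of $O(1)$ scans and selections on arrays of size $O(2^p)$. The standard selection algorithm~\cite{bfprt} is cache-oblivious, and on $s$ elements it takes $O(s)$ time and $O(1+s/B)$ IOs~\cite{dbt}. The total is $O(n)$ time and $O(\lg n+n/B)=O(n/B)$ IOs.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{IO-Efficient Layouts}

We store each $A_p$ separately, using at most $r/2$ words per position. Where a layout needs side length at least $w$, we pad smaller matrices with blanks. We will always have $w^2\le n/\lg n$, so the total space is at most $(r/2)(4n^2/3+n)\le rn^2$.

The baseline comes from the well-known \emph{Z-order}, which stores the four quadrants of a matrix one after the other, recursively.

\begin{lemma}\label{le:zorder}
If every $A_p$ is stored in Z-order, then \textsc{Select} is cache-oblivious and takes $O(n)$ time and $O(n/\sqrt B)$ IOs.
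\end{lemma}

\begin{proof}
Position $(j,i)$ has offset $2T[j]+T[i]$, where $T[0]=0$ and $T[x]=4T[\lfloor x/2\rfloor]+(x\bmod2)$. The table $T[0..n-1]$ is computed once, by scanning. Let $b$ be the largest power of two with $b^2\le B$. Any $b$ consecutive positions of a walk use two intervals of $T$ of length at most $b$. They meet at most four aligned $b\times b$ squares, each stored contiguously, so they cost $O(1)$ IOs. Now apply Theorem~\ref{th:walks}.
\end{proof}

To do better, a block should hold a long thin region that follows the walk. Since the walk is not known when the layout is built, we store a region for every course that it may take.

Let $w\le s$ be powers of two and let $h\ge1$ be an integer. Cut an $s\times s$ matrix into $w\times w$ \emph{tiles}, and extend the tiling beyond the matrix by blanks. The \emph{frame} of a tile is the $4w\times4w$ square whose top left corner lies $w$ rows above and $w$ columns to the left of that of the tile. A \emph{snake} is a sequence of $h$ tiles, given by a first tile inside the matrix and $h-1$ moves from $\{-1,0,1\}^2$. Let $\Lambda$ be a layout for $4w\times4w$ matrices. The layout $\snake(w,h,\Lambda)$ has one \emph{record} for every snake. The record consists of the $h$ frames of the snake in order, each stored according to $\Lambda$.

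To fetch a walk, we cut it into \emph{legs} of $w$ positions and group the legs into \emph{stretches} of $h$ legs. The last leg and the last stretch may be shorter.

\begin{lemma}\label{le:snake}
If $\Lambda$ uses $\rho$ words per position, then $\snake(w,h,\Lambda)$ uses at most $32^h\rho$ words per position, and a record has $16\rho hw^2$ words. For every stretch there is a record whose successive frames contain its successive legs. The addresses of these frames can be computed by scanning the walk, in $O(1)$ time per leg.
\end{lemma}

\begin{proof}
There are $(s/w)^2\,9^{h-1}$ records of $16\rho hw^2$ words, and $16h9^{h-1}\le32^h$. Associate with each leg the tile of its first position. The leg lies in the frame of this tile. Consecutive legs start $w$ steps apart, so their tiles differ by a move in $\{-1,0,1\}^2$. The tiles of a stretch therefore form a snake, after appending moves $(0,0)$ if the stretch is short. We index records by the first tile and by the moves read as digits in base~$9$, least significant first, with $(0,0)$ as the digit~$0$.
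\end{proof}

One application of Lemma~\ref{le:snake} handles a range of block sizes. For well-separated sizes we nest the construction. A large block then holds each entry many times, for the sake of the smaller blocks inside it. Its snakes must be thinner by the same factor, and so they come in exponentially more shapes.

\begin{theorem}\label{th:upper}
Let $\sizes$ be a range or well separated, and let $\gamma$ be given by~\eqref{eq:range} or~\eqref{eq:separated}, respectively. There are a layout with redundancy $r$ and a deterministic $O(n)$-time selection algorithm with gain $\Omega(\gamma)$ on $\sizes$.
\end{theorem}

\begin{proof}
In both cases $\gamma\le\sqrt B$ for all $B\in\sizes$, so we can afford $O(n/B)$ IOs. This pays for the remaining work in Theorem~\ref{th:walks}, and for $O(1)$ IOs per walk.

\emph{A range.} If $\gamma=1$ or $r<64$, use Lemma~\ref{le:zorder}. Otherwise let $w$ be the largest power of two that is at most $\sqrt{\Bmin}/\gamma$, and let $h=\lfloor(\lg r-1)/5\rfloor\ge(\lg r)/12$. Store each $A_p$ by $\snake(w,h,\Lambda)$, where $\Lambda$ is row-major order. This takes at most $32^h\le r/2$ words per position.

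Let $B\in\sizes$. A frame has $16w^2\le16B$ words, so it fits in the cache, and the frames of a record are used from left to right. Hence a stretch with $h'$ legs costs $O(1+h'w^2/B)$ IOs, and a walk of length $L$ costs
\[
  O\Bigl(1+\frac{L}{hw}+\frac{Lw}{B}\Bigr)
\]
IOs. We have $w/B\le1/(\gamma\sqrt B)$. Since $\gamma^2\le\lg r\cdot\sqrt{\Bmin/\Bmax}$, we also have $hw\ge\gamma\sqrt{\Bmax}/24$. So the cost is $O(1+L/(\gamma\sqrt B))$, as required.

\emph{Well-separated sizes.} Put $\lambda_\ell=\lg^{(q+1-\ell)}r$ for $1\le\ell\le q$, and $\lambda_{q+1}=r$. Thus $\gamma^2=\lambda_1$. If $\lambda_1<20$, use Lemma~\ref{le:zorder}. Otherwise $\lambda_{\ell+1}=2^{\lambda_\ell}\ge2\lambda_\ell$. Let $h_\ell$ and $w_\ell$ be the largest powers of two with
\[
  h_\ell\le\lambda_\ell/20\qquad\text{and}\qquad w_\ell\le\gamma\sqrt{B_\ell}/\lambda_\ell .
\]
Both are at least~$1$, because $20\le\lambda_\ell\le\lg S\le\sqrt{B_\ell}$. Moreover $w_\ell^2\le B_\ell$ and
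\[
  \gamma\sqrt{B_\ell}/80\ \le\ h_\ell w_\ell\ \le\ \gamma\sqrt{B_\ell}/20 .
\]
For $\ell<q$, separation gives $\gamma\sqrt{B_{\ell+1}}/\lambda_{\ell+1}\ge\gamma\sqrt{B_\ell}$. Hence $w_{\ell+1}$ is a multiple of $2h_\ell w_\ell$.

Let $\Lambda_0$ be row-major order, let $\Lambda_\ell=\snake(w_\ell,h_\ell,\Lambda_{\ell-1})$, and store each $A_p$ by $\Lambda_q$. The number $\rho_\ell$ of words per position in $\Lambda_\ell$ satisfies $\rho_0=1$ and
\[
  \rho_\ell\le32^{h_1+\dots+h_\ell}\le2^{(\lambda_1+\dots+\lambda_\ell)/4}\le2^{\lambda_\ell/2}=\sqrt{\lambda_{\ell+1}} .
\]
In particular $\rho_q\le\sqrt r\le r/2$. A record of $\Lambda_\ell$ has
\[
  16\rho_{\ell-1}h_\ell w_\ell^2\le\frac{\rho_{\ell-1}\lambda_1}{\lambda_\ell}\,B_\ell\le B_\ell
\]
words. For $\ell\ge2$ the last step uses $\lambda_1\le\lg\lambda_\ell\le\sqrt{\lambda_\ell}$.

To fetch a walk of length $L$, apply Lemma~\ref{le:snake} at level $q$, then at level $q-1$ to each leg inside its frame, and so on. Each level is one pass over the walk and over the list of frames found at the previous level. The passes take $O(\sum_\ell(1+L/w_\ell))=O(q+L)$ time. As $q\le\lg n$, this is $O(n)$ over all walks. They take $O(qn/B)$ IOs over all walks, which we can afford because $q\gamma\le\lambda_q\le\sqrt{B_1}$.

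A last pass reads the entries. By the divisibility noted above, the walk has $\lceil L/(h_\ell w_\ell)\rceil$ stretches at level $\ell$. Each is read from one record of at most $B_\ell$ consecutive words. For block size $B_\ell$ this costs $O(1+L/(\gamma\sqrt{B_\ell}))$ IOs.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}

We now show that no layout does better. Fix a layout with redundancy $r$ and a randomized selection algorithm that errs with probability at most $1/3$ on every input. A block of the layout is \emph{touched} if the algorithm reads one of its words. Let $t(B)$ be the maximum over all inputs of the expected number of touched blocks of size $B$. Every touched block must be loaded at least once, so gain $\sigma$ on $\sizes$ implies $t(B)\le n/(\sigma\sqrt B)$ for all $B\in\sizes$.

Let $N=n/4$, and let $\pi:\{0,\dots,N-1\}\to\{0,\dots,n-1\}$ be strictly increasing. Define $A_\pi=X+Y$ by
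\[
  X[i]=i,\qquad Y[j]=\begin{cases}\pi(j)-(n-1)&\text{if }j<N,\\ j&\text{if }j\ge N.\end{cases}
\]
The zeros of $A_\pi$ are at the positions $(j,n-1-\pi(j))$ with $j<N$, which we call \emph{critical}. Let $k_\pi$ be one more than the number of negative entries. A standard argument shows that the critical positions must be read.

\begin{lemma}\label{le:critical}
On input $(A_\pi,k_\pi)$, for each critical position, the algorithm reads a copy of it with probability at least $1/3$. In particular, $t(B)\ge\max\{1/3,\,n/(12B)\}$.
\end{lemma}

\begin{proof}
Lower the entry at this position by some $0<\varepsilon<1$. Since $X$ and $Y$ are strictly increasing integer arrays, the matrix stays sorted. The answer changes from $0$ to $-\varepsilon$. Run the algorithm on both inputs with the same random choices. With probability at least $1/3$ both runs are correct. They then give different answers, so they have read a word in which the inputs differ.
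\end{proof}

This is our only use of correctness. The bounds below therefore also hold when $X$ and $Y$ are given and $A$ is promised to differ from $X+Y$ in at most one entry, by at most $\varepsilon$.
\medskip

Next we choose $\pi$ at random, so that the critical positions wander at several scales. A \emph{scale} $\ell$ consists of a power of two $w_\ell\le N$ and a positive integer $a_\ell$. We require $\sum_\ell a_\ell/w_\ell\le2$. Scale $\ell$ divides the first $N$ rows into \emph{groups} of $w_\ell$ consecutive rows, numbered from~$0$. Choose independently a uniform $v\in\{0,\dots,N-1\}$ and, for each scale $\ell$ and each of its groups $g$, a uniform \emph{shift} $u_{\ell,g}\in\{0,\dots,a_\ell-1\}$. Put
\[
  \pi(j)=j+v+\sum_\ell\bigl(a_\ell\lfloor j/w_\ell\rfloor+u_{\ell,\lfloor j/w_\ell\rfloor}\bigr).
\]
The $\ell$th summand is non-decreasing in $j$ and smaller than $a_\ell N/w_\ell$. So $\pi$ is strictly increasing and $\pi(j)<4N=n$. From now on the algorithm runs on $(A_\pi,k_\pi)$.

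To \emph{sample at scale $\ell$}, pick a uniformly random row in each of the $G=N/w_\ell$ groups, independently of each other and of everything else. The \emph{sample} $x_g$ is the critical position in the row picked in group $g$. We call $v$, together with the shifts of the other scales, the \emph{background}. Let $c(x)$ be the number of copies of position $x$ in the layout. The samples have two properties.
\begin{enumerate}
\item[(i)] Given the background, the samples are independent, and any fixed word is a copy of a sample with probability at most $1/(w_\ell a_\ell)$.
\item[(ii)] $\Ex\sum_g c(x_g)\le16rG$.
\end{enumerate}
For (i), note that a word is a copy of at most one position. For this position to be a sample, both the row and the shift chosen in its group must be right. For (ii), use the randomness of $v$ instead of the shift: a word is a copy of a sample with probability at most $1/(w_\ell N)$, and $S/(w_\ell N)=16rG$.

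The blocks of the layout can have any shape, and the algorithm may choose them knowing~$\pi$. The next lemma bounds how many samples any choice of blocks can contain. It is an exponential-moment bound in the spirit of the disjointness lemma of Erd\H{o}s and Tetali~\cite{et}.

\begin{lemma}\label{le:cover}
Let $\xi_0,\dots,\xi_{G-1}$ be independent random variables and let $F$ be a finite set. For each $b\in F$ and each $g$, let ``$b$ covers $g$'' be an event determined by $\xi_g$. Let $\mu_b$ be the expected number of indices covered by $b$, and let $d_b\ge0$. For $T\subseteq F$ let $\cov(T)$ be the number of indices covered by some member of $T$, and put
\[
  \Delta=\max_{T\subseteq F}\Bigl(\cov(T)-\sum_{b\in T}(3\mu_b+d_b)\Bigr).
\]
Then $\Ex\Delta\le\lg\Ex2^\Delta\le3\sum_{b\in F}\mu_b2^{-d_b}$.
\end{lemma}

\begin{proof}
The first inequality is Jensen's. For the second, take a maximizing $T$ and assign each covered index to one member of $T$ that covers it. This shows that
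\[
 2^\Delta\le\sum_{(I_b)}\ \prod_{b:\,I_b\ne\emptyset}2^{|I_b|-3\mu_b-d_b}\cdot\mathbf 1[\,b\text{ covers all }g\in I_b\,],
\]
where the sum is over all families $(I_b)_{b\in F}$ of pairwise disjoint sets of indices. Let $p_{b,g}$ be the probability that $b$ covers $g$. By disjointness and independence, the product of the indicators has expectation $\prod_b\prod_{g\in I_b}p_{b,g}$. After taking expectations we drop the disjointness condition, which only adds non-negative terms. The sum then factors:
\[
 \Ex2^\Delta\le\prod_b\Bigl(1+2^{-3\mu_b-d_b}\Bigl(\prod_g(1+2p_{b,g})-1\Bigr)\Bigr).
\]
Now $\prod_g(1+2p_{b,g})-1\le e^{2\mu_b}-1\le2\mu_be^{2\mu_b}$. Using $e^2<8$ twice, we obtain
\[
  \Ex2^\Delta\le\exp\Bigl(2\sum_b\mu_b2^{-d_b}\Bigr)\le2^{3\sum_b\mu_b2^{-d_b}}.\qedhere
\]
\end{proof}

We first treat a range of block sizes. The touched blocks form subtrees of a binary forest. Once its root is known, such a subtree can be described with $O(1)$ bits per block, however large $r$ is. The redundancy therefore enters only at the largest block size.

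\begin{lemma}\label{le:range}
Let $\sizes$ be a range and let $w\le N$ be a power of two. Then
\[
  \frac{n}{24w}\ \le\ \frac{3\Bmin}{w^2}\,t(\Bmin)+3\sum_{B\in\sizes}t(B)+10\,t(\Bmax)\lg r .
\]
\end{lemma}

\begin{proof}
Use one scale, with $w_1=a_1=w$, and sample at this scale. Under inclusion, the blocks with sizes in $\sizes$ form a forest of binary trees whose roots have size $\Bmax$. Let $F$ be the set of all connected subtrees that contain a root. For $b\in F$, let $|b|$ be its number of blocks, and let $m_b$ be its number of blocks of size $\Bmin$. Say that $b$ covers $g$ if one of these $m_b$ blocks contains a copy of $x_g$.

Condition on $v$, and apply Lemma~\ref{le:cover} with $\xi_g=x_g$ and $d_b=3|b|+\lg(288r)$. By (i), $\mu_b\le m_b\Bmin/w^2$. Also, $\mu_b$ is at most the expected number of copies of samples in the root of $b$. A given root has at most $4^m$ subtrees with $m$ blocks, so the sum of $8^{-|b|}$ over its subtrees is at most~$1$. Hence
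\[
  \sum_{b\in F}\mu_b2^{-d_b}\le\frac1{288r}\,\Ex\Bigl[\sum_gc(x_g)\Bigm|v\Bigr].
\]
Averaging over $v$ and using (ii) gives $\Ex\Delta\le3\cdot16rG/(288r)=G/6$.

The touched blocks form a set $T\subseteq F$, with one subtree for each touched root. By Lemma~\ref{le:critical}, $\Ex\cov(T)\ge G/3$. By the definition of $\Delta$,
\[
  \frac G3\le\frac G6+\frac{3\Bmin}{w^2}\,t(\Bmin)+3\sum_{B\in\sizes}t(B)+t(\Bmax)\lg(288r).
\]
The lemma follows, since $G=n/(4w)$ and $\lg(288r)\le10\lg r$.
\end{proof}

\begin{theorem}\label{th:range}
Let $\sizes$ be a range and let $\gamma$ be given by~\eqref{eq:range}. For every layout with redundancy $r$, every selection algorithm with error probability at most $1/3$ has gain $O(\gamma)$ on $\sizes$.
\end{theorem}

\begin{proof}
Suppose that the algorithm has gain $\sigma$. Lemma~\ref{le:critical} gives $\sigma\le12\sqrt{\Bmin}$, which settles the case $\gamma=\sqrt{\Bmin}$. Otherwise $\gamma^2\ge\lg r\cdot\sqrt{\Bmin/\Bmax}$. Let $w$ be the largest power of two that is at most $\sqrt{\Bmin}/\gamma$. Then $1\le w\le\sqrt n\le N$. Multiply the inequality of Lemma~\ref{le:range} by $24w/n$, and use $\sum_{B\in\sizes}B^{-1/2}\le4/\sqrt{\Bmin}$. This gives
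\[
 1\le\frac{72\sqrt{\Bmin}}{\sigma w}+\frac{288w}{\sigma\sqrt{\Bmin}}+\frac{240w\lg r}{\sigma\sqrt{\Bmax}}
  \le(144+288+240)\,\frac\gamma\sigma .\qedhere
\]
\end{proof}

The obstacle is not a lack of room for a separate layout per block size. If $r\ge4\lg^2n$, we can store the layouts of Theorem~\ref{th:upper} for all single block sizes side by side, each with redundancy $\lfloor r/\lg n\rfloor\ge\sqrt r$. An algorithm that knows $B$ then has gain $\Omega(\sqrt{\min\{B,\lg r\}})$ for that $B$. By Theorem~\ref{th:range}, no single algorithm has more than constant gain on a wide range. In fact, being optimal for one block size rules out any benefit from much larger blocks.

\begin{corollary}
For every $C\ge1$ there is a $\delta>0$ such that the following holds for all sufficiently large~$r$. If $B\ge\lg r$ and $t(B)\le Cn/\sqrt{B\lg r}$, then $t(B')\ge\delta n/\sqrt{B\lg r}$ for every block size $B'$ with $B\le B'\le r^\delta B$.
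\end{corollary}

\begin{proof}
Let $w$ be the smallest power of two that is at least $216C\sqrt{B/\lg r}$. For large $r$ we have $w\le\sqrt B\le N$. Apply Lemma~\ref{le:range} to the range from $B$ to $B'$, and multiply by $24w/n$. The first term on the right is at most $1/3$. As $t$ is non-increasing, the second is $O(C^2(1+\delta\lg r)/\lg r)$, which is at most $1/3$ for small $\delta$ and large $r$. So the third is at least $1/3$, that is, $t(B')\ge n/(720w\lg r)$. For small $\delta$ this is the claim.
\end{proof}

For well-separated sizes we have no control over the intermediate block sizes, and we need another argument. We follow a critical position up the hierarchy and count its copies in the touched blocks of each size. If the gain is large, this count must grow exponentially from each level to the next, until it exceeds what the layout contains.

\begin{theorem}\label{th:separated}
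Let $\sizes=\{B_1,\dots,B_q\}$ be well separated. For every layout with redundancy $r$, every selection algorithm with error probability at most $1/3$ has gain $O\bigl(\sqrt{\lg^{(q)}r}\bigr)$ on $\sizes$.
\end{theorem}

\begin{proof}
Suppose that the algorithm has gain $\sigma$. Let $q'\le q$ be the largest number of times that $\lg$ can be applied to $r$ with a result of at least~$1$. If $q'<q$, then $\lg^{(q')}r<2$, and the theorem for $B_1,\dots,B_{q'}$ gives $\sigma=O(1)$. So we may assume $q'=q$.

\emph{Parameters.} As before, put $\lambda_\ell=\lg^{(q+1-\ell)}r$, $\lambda_{q+1}=r$ and $\gamma=\sqrt{\lambda_1}$. Then $\lambda_1\ge1$ and $\lambda_{\ell+1}=2^{\lambda_\ell}$. With $\eta_\ell=2^{\ell-1}$, it follows that $\lambda_\ell\ge\eta_\ell$. We use $q$ scales. Let $w_\ell$ be the largest power of two with
\[
  w_\ell\le\frac{\gamma\sqrt{B_\ell}}{\eta_\ell\lambda_\ell},\qquad\text{and let}\qquad a_\ell=\frac{w_\ell}{\eta_\ell}.
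\]
Separation gives $\sqrt{B_\ell}\ge(\lg S)^\ell\ge\eta_\ell^2\lambda_\ell$. So $w_\ell\ge\eta_\ell$, and $a_\ell$ is a positive integer. Also $w_\ell\le\sqrt{B_\ell}\le N$ and $\sum_\ell a_\ell/w_\ell\le2$, as required. Define thresholds
\[
  R_1=1,\qquad R_\ell=16\lambda_\ell^4\quad\text{for }2\le\ell\le q+1 .
\]

\emph{Types.} Let $V_\ell$ be the set of touched blocks of size $B_\ell$, and let $V_{q+1}$ be the whole layout. Let $c_\ell(x)$ be the number of copies of position $x$ in $V_\ell$, so that $c_{q+1}=c$. For $1\le\ell\le q$, say that $x$ has \emph{type}~$\ell$ if
\[
  c_\ell(x)\ge R_\ell\qquad\text{and}\qquad c_{\ell+1}(x)<R_{\ell+1}.
\]
Let $x$ be the critical position of a uniformly random row $j<N$, and let $P_\ell$ be the probability that $x$ has type $\ell$. If a copy of $x$ is read, then $c_1(x)\ge R_1$, so either $x$ has some type or $c(x)\ge R_{q+1}$. By (ii) and Markov's inequality, the latter has probability at most $16r/R_{q+1}\le1/8$. Lemma~\ref{le:critical} now gives
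\begin{equation}\label{eq:types}
  \frac13\le\frac18+\sum_{\ell=1}^qP_\ell .
\end{equation}

\emph{Bounding one type.} Fix $\ell$, sample at scale $\ell$, and let $G=N/w_\ell$. \emph{Mark} each word of the layout with probability $1/R_\ell$, independently of the other words and of everything else. Let $\xi_g$ consist of $x_g$ and the marks on all copies of positions in the rows of group $g$. Given the background, the $\xi_g$ are independent.

Let $V$ be any fixed set of blocks of size $B_{\ell+1}$; if $\ell=q$, let $V$ be the whole layout. Let $F_V$ be the set of blocks of size $B_\ell$ inside $V$. Say that $b\in F_V$ covers $g$ if $b$ contains a marked copy of $x_g$ and $V$ contains fewer than $R_{\ell+1}$ copies of $x_g$. Given the background, we have
\[
  \mu_b\le\frac{B_\ell}{R_\ell w_\ell a_\ell}\qquad\text{and}\qquad\sum_{b\in F_V}\mu_b\le GR_{\ell+1}.
\]
The first bound follows from (i). The second holds because each index is covered by fewer than $R_{\ell+1}$ blocks. Apply Lemma~\ref{le:cover} with $d_b=2\lg R_{\ell+1}\le16\lambda_\ell$, and call the resulting maximum $\Delta_V$. We get $\Ex2^{\Delta_V}\le2^{3G/R_{\ell+1}}$ for every background, and hence also unconditionally.

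We need such a bound for the random set $V=V_{\ell+1}$. For $\ell<q$, write $|V|$ for the number of blocks in $V$. Then
\[
  2^{\Delta_{V_{\ell+1}}-|V_{\ell+1}|\lg S}\le\sum_VS^{-|V|}\,2^{\Delta_V}
  \qquad\text{and}\qquad\sum_VS^{-|V|}\le(1+1/S)^S<4 .
\]
Taking expectations and applying Jensen's inequality yields
\[
  \Ex\Delta_{V_{\ell+1}}\le\frac{3G}{R_{\ell+1}}+t(B_{\ell+1})\lg S+2 .
\]
Put $\tau=n/(\sigma\sqrt{B_\ell})$. Separation gives $t(B_{\ell+1})\lg S\le\tau$, and Lemma~\ref{le:critical} gives $\tau\ge t(B_\ell)\ge1/3$. Therefore
\begin{equation}\label{eq:delta}
  \Ex\Delta_{V_{\ell+1}}\le\frac{3G}{R_{\ell+1}}+7\tau .
\end{equation}
For $\ell=q$ the set $V_{\ell+1}$ is not random, and \eqref{eq:delta} follows directly from Lemma~\ref{le:cover}.

Now consider $T=V_\ell$, which is a subset of $F_{V_{\ell+1}}$. The expected number of samples of type $\ell$ is $P_\ell G$. Such a sample $x_g$ has at least $R_\ell$ copies in $V_\ell$. The marks are independent of the run and of the samples, so one of these copies is marked with probability at least $1-1/e>1/2$. In that case $V_\ell$ covers $g$. Thus $\Ex\cov(V_\ell)\ge P_\ell G/2$. From the definition of $\Delta_{V_{\ell+1}}$, the bound $\Ex|V_\ell|\le\tau$, and~\eqref{eq:delta}, we obtain
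\[
  \frac{P_\ell G}{2}\le\tau\Bigl(\frac{3B_\ell}{R_\ell w_\ell a_\ell}+16\lambda_\ell+7\Bigr)+\frac{3G}{R_{\ell+1}} .
\]
Multiplying by $2/G=8w_\ell/n$ and using $\lambda_\ell\ge1$ gives
\[
  P_\ell\le\frac{24\sqrt{B_\ell}}{\sigma R_\ell a_\ell}+\frac{184\lambda_\ell w_\ell}{\sigma\sqrt{B_\ell}}+\frac6{R_{\ell+1}} .
\]

\emph{Summing over the types.} We have $a_\ell\ge\gamma\sqrt{B_\ell}/(2\eta_\ell^2\lambda_\ell)$ and $R_\ell\ge\eta_\ell^3\lambda_\ell/\gamma^2$, the latter with equality for $\ell=1$. So the first term is at most $48\gamma/(\sigma\eta_\ell)$. By the choice of $w_\ell$, the second is at most $184\gamma/(\sigma\eta_\ell)$. Since $\lambda_{\ell+1}\ge2^\ell$, the third is at most $6/16^{\ell+1}$. Substituting in~\eqref{eq:types},
\[
  \frac13\le\frac18+\frac{464\gamma}{\sigma}+\frac1{40},
\]
and hence $\sigma\le2600\gamma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
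\section{Conclusion}

The scanning bound of de Berg and Thite depends on the matrix being exactly of the form $X+Y$. For sorted matrices stored by a value-independent layout, the natural bound is $n/\sqrt B$. Theorems~\ref{th:upper}, \ref{th:range} and~\ref{th:separated} determine, up to a constant factor, how much replication can gain over it on a range of block sizes and on a well-separated set.

We do not know the best gain for sets of block sizes that are of neither kind. Our lower bounds also use the fact that a word is a copy of a single entry. It would be interesting to know whether they survive when a word may hold a fixed linear combination of entries.

\end{document}
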